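\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\mathrm{Gap}_T}
\newcommand{\pasto}{\texttt{PASTO}}

\title{\pasto\ Revisited: A Short Convergence Proof\\ and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \pasto\ algorithm of Ding et al.\ learns a distribution over the strategic parameters of a recommendation system. Their main theorem states an $\mathcal O(1/\sqrt T)$ bound on its optimality gap when the importance-weighted observations are pairwise independent. We give a short proof of this rate. It uses three tangent inequalities and the standard bound for exponential weights, and it never estimates the error of the gradient. The original statement needs a correction: its constant ignores the observation noise, and an example with two candidates shows that it is false as printed. Our constant includes the noise level. It implies the printed bound when the parameter that bounds the mean rewards is large enough to cover the noise as well. Without independence, the same argument gives the rate $T^{-1/4}$, which is sharp under our assumptions.
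\end{abstract}

\section{Introduction}
Suppose a recommender can run with any of $K$ parameter settings, and each setting produces a vector of business metrics. If the setting is drawn from a distribution $p$, the average metrics are $\mu p$, where the matrix $\mu$ is unknown. Ding et al.~\cite{ding} proposed \pasto\ to maximize a concave utility $f(\mu p)$ from one noisy query per round. Their main result \cite[Theorem~1]{ding} states that the output $\bar p_T$ after $T$ rounds satisfies
\begin{equation}\label{eq:claim}
\gap:=\max_{p}f(\mu p)-\E f(\mu\bar p_T)\le\frac{C_0}{\sqrt T},
\qquad
C_0:=\ln K+4eG^2+\frac{32(G_f^2+G_U^2L_f^2)G_U^2}{G},
\end{equation}
with constants defined in Assumption~\ref{ass:main} below.

The difficulty is that the algorithm's estimate of $\mu$ can have error of order $t^{-1/4}$ in round $t$. To reach the rate in \eqref{eq:claim}, a proof must pay only for the \emph{square} of this error. The argument in \cite{ding} bounds the error of the gradient and then squares it by means of $\langle a,b\rangle\le\|a\|^2\|b\|^2$, which fails for short vectors. It also uses a variance bound that does not follow from its hypotheses.

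We compare function values instead of gradients. All errors then become quadratic, except for one linear term with a deterministic coefficient. That term has mean zero under the independence hypothesis of the theorem. Our contributions are as follows.
\begin{itemize}
\item We prove $\gap\le C/\sqrt T$ for the same algorithm, step sizes and independence hypothesis, with $C=\ln K+\frac52G^2+3L_f\sigma^2/G$, where $\sigma$ is the noise level. This gives \eqref{eq:claim} itself when $G_U$ is large enough relative to $\sigma$.
\item We show that \eqref{eq:claim} is false without a condition on the noise, so the uncorrected statement cannot be proved.
\item We determine the rate when the independence hypothesis is dropped.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} recalls the algorithm. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} gives the two counterexamples. The proofs are in the appendix.

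\section{Related Work}\label{sec:related}
Bandits with a concave utility of the average reward were studied by Agrawal and Devanur~\cite{agrawal}. The method closest to \pasto\ is that of Busa-Fekete et al.~\cite{busa}, who combine online gradient descent with forced exploration for the generalized Gini index. Like them, we regard the update direction as an exact gradient of an estimated objective. Their method uses sample means, and their analysis exploits a piecewise linear objective. Carrasco and Cholaquidis~\cite{carrasco} study entropic mirror ascent for concave utilities and keep the gradient bias as a separate term of the regret. A personalized version of the problem in \cite{ding} appears in \cite{he}. We know of no other proof or correction of \eqref{eq:claim}.

Our tools are classical. Lemma~\ref{lem:weights} is the usual analysis of exponential weights \cite{freund,cbl}, with the uniform exploration of Exp3 \cite{auer}. The fact that a gradient taken at a shifted point costs only the squared shift comes from the theory of inexact oracles of Devolder, Glineur and Nesterov~\cite{devolder}. Lemma~\ref{lem:step} adapts their idea to the case where the linear map inside $f$ is also perturbed.

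\section{The Problem and the Algorithm}\label{sec:setup}
Let $\bar S$ be the probability simplex in $\R^K$, let $\mu\in\R^{d\times K}$, and let $f:\R^d\to\R$. Norms are Euclidean for vectors and Frobenius for matrices.

\subsection{Observations}
In round $t$ the algorithm draws a candidate $i_t$ from a distribution $p_t$ and observes $u_{t,i_t}\in\R^d$. The vectors $u_{t,1},\dots,u_{t,K}$ are fresh samples: they are independent of the pair (earlier rounds, $i_t$), and their means are the columns of $\mu$. The basic case is that each candidate has a fixed law. We also allow the laws to vary with $t$, provided that a candidate which is almost surely zero in one round is so in every round. We write $\F_t$ for the history through round $t$.

\subsection{Overall Algorithm}
Set $\gamma=1/\sqrt T$, $\epsilon_t=G/\sqrt t$ and $w_0=\mathbf 1$. For $t=1,\dots,T$, \pasto\ computes
\begin{gather*}
q_t=\frac{w_{t-1}}{\|w_{t-1}\|_1},\qquad
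p_t=(1-\epsilon_t)q_t+\frac{\epsilon_t}{K}\mathbf 1,\qquad
\hat U_{t,k}=\frac{\mathbb I\{i_t=k\}}{p_{t,k}}\,u_{t,k},\\
\hat V_t=\frac1t\sum_{s=1}^t\hat U_s,\qquad
g_t=\hat V_t^\top\nabla f(\hat V_tp_t),\qquad
w_{t,k}=w_{t-1,k}\,e^{\gamma g_{t,k}},
\end{gather*}
where $\hat U_{t,k}$ is the $k$-th column of $\hat U_t$. It returns $\bar p_T=\frac1T\sum_{t=1}^Tp_t$.

If $G>1$, one must either cap $\epsilon_t$ at $1$ or assume that $p_t$ stays positive. Our proofs cover both conventions. The average $\hat V_t$ is the one analyzed in \cite{ding}. The pseudocode there also includes an initial guess $\hat U_0$, which we treat at the end of Appendix~\ref{app:conv}.

\section{Theoretical Analysis}\label{sec:theory}
The first assumption is that of \cite{ding}.

\begin{assumption}\label{ass:main}
The function $f$ is concave, $\nabla f$ is $L_f$-Lipschitz, and $\|\nabla f\|\le G_f$. Moreover $\|\mu\|\le G_U$, and almost surely $\|g_t\|\le G$ for all $t$.
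\end{assumption}

The second names the noise level.

\begin{assumption}\label{ass:noise}
For some $\sigma<\infty$ and all $t\le T$, we have $\E\|\hat U_t-\E\hat U_t\|^2\le\sigma^2\sqrt t/G$.
\end{assumption}

This inequality is used with $\sigma=G_U$ in the proof of \cite[Lemma~4]{ding}, although Assumption~\ref{ass:main} bounds only the means. It holds whenever the observations have finite second moments. Indeed, $\E\|\hat U_t\|^2=\sum_k\E[1/p_{t,k}]\,\E\|u_{t,k}\|^2$, and $p_{t,k}\ge\epsilon_t/K$ when $\epsilon_t$ is capped at $1$. One may therefore take
\[
\sigma^2=\max\{1,G\}\cdot K\max_t\sum_k\E\|u_{t,k}\|^2 .
\]
In particular, $\sigma$ may grow polynomially with $K$. Throughout, put
\[
C:=\ln K+\frac52G^2+\frac{3L_f\sigma^2}{G}.
\]

\subsection{Convergence Analysis}
\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{ass:main} and~\ref{ass:noise} hold, and let $\hat U_s$ and $\hat U_t$ be independent whenever $s\ne t$. Then
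\[
\gap\le\frac{C}{\sqrt T}.
\]
In particular, \eqref{eq:claim} holds with its original constant $C_0$ if $\sigma^2\le20\,G_fG_U^3$. It also holds if $\sigma\le G_U$ and $G\ge1/4$.
\end{theorem}

The algorithm does not use $G_U$, and Assumption~\ref{ass:main} remains true when $G_U$ is increased. So the original theorem is repaired, for all $G$, $K$ and $T$, by choosing $G_U$ large enough to cover the noise. If one assumes only $\sigma\le G_U$, we recover $C_0$ unless both $G<1/4$ and $G_fG_U<1/20$. In that range we obtain the same rate, but $C$ may exceed $C_0$.

The independence hypothesis is the one stated in \cite{ding}, and it is very restrictive. It concerns the weighted matrices $\hat U_t$, whose laws depend on the past through $p_t$. For example, if these matrices are mutually independent, then $p_{t,k}$ is deterministic for every candidate that is not identically zero; see \eqref{eq:nonzero}. We therefore also record what our argument gives without this hypothesis.

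\begin{proposition}[Convergence without independence]\label{prop:dep}
Under Assumptions~\ref{ass:main} and~\ref{ass:noise} alone,
\[
\gap\le\frac{C}{\sqrt T}+\frac{4G_f\sigma}{3\sqrt G\,T^{1/4}}.
\]
If in addition there are $p^*\in\bar S$ and $\kappa>0$ such that $f(\mu p^*)-f(\mu p)\ge\kappa\|p-p^*\|^2$ on $\bar S$, then
\[
\gap\le\frac{2}{\sqrt T}\Big(C+\frac{G_f^2\sigma^2}{\kappa G}\Big).
\]
\end{proposition}

\subsection{Regret Analysis}
Now let the mean in round $t$ be a deterministic matrix $\mu_t$, and put $V_t=\frac1t\sum_{s\le t}\mu_s$.

\begin{theorem}[Regret]\label{thm:regret}
Let Assumptions~\ref{ass:main} and~\ref{ass:noise} hold, and fix $p\in\bar S$. If the $\hat U_t$ are pairwise independent, then
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\E\big[f(V_tp)-f(V_tp_t)\big]\le C\sqrt T.
\end{equation}
With or without independence,
\begin{equation}\label{eq:empirical}
\sum_{t=1}^T\E\big[f(V_tp)-f(\hat V_tp_t)\big]\le C\sqrt T.
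\end{equation}
\end{theorem}

These correspond to the two bounds of \cite[Theorem~2]{ding}. There the first is stated without independence, which Example~2 below rules out.

\section{Why Both Hypotheses Are Needed}\label{sec:examples}
Both examples have $K=2$ and one metric; further metrics can be set to zero. Define
\[
f(0)=0,\qquad f'(x)=\min\{1,\max\{0,1-x\}\},
\]
so that $f(x)=x-x^2/2$ on $[0,1]$. Candidate~2 always returns $0$. Candidate~1 returns $M_t$ with probability $m/M_t$ and $0$ otherwise, independently across rounds, where $0<m\le1\le M_t$. Thus $\mu=(m,0)$ and the optimal value is $f(m)$.

We have $\hat V_t=(v_t,0)$ with $v_t\ge0$, so $g_{t,1}=v_tf'(v_tp_{t,1})\ge0$ and $g_{t,2}=0$. Hence $p_{t,1}\ge\frac12$ in every round, and $g_{t,1}\le2\max_{x\ge0}xf'(x)=\frac12$. Assumption~\ref{ass:main} therefore holds with $G=G_f=G_U=L_f=1$, and $C_0=\ln2+4e+64<76$.

\paragraph{Example 1: the original statement is false.}
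Take $m=1$ and $M_t=4T$. In each round either $v_t=0$ or $v_tp_{t,1}\ge1$, and in both cases $g_t=0$. So $p_t=(\frac12,\frac12)$ throughout, and the $\hat U_t$ are independent and identically distributed. Every hypothesis of \cite[Theorem~1]{ding} holds. Yet $\gap=f(1)-f(\frac12)=\frac18$, which contradicts \eqref{eq:claim} for $T\ge10^6$.

\paragraph{Example 2: independent raw samples are not enough.}
Take $m=T^{-1/4}/4$ and $M_t=\sqrt t/(2m)$. Then $\E\|\hat U_t\|^2\le2mM_t=\sqrt t$, so Assumption~\ref{ass:noise} holds with $\sigma=G_U=1$. The probability of ever observing a nonzero value is at most $\sum_t2m^2/\sqrt t\le\frac14$. If none is observed, then $\bar p_T=(\frac12,\frac12)$. Hence
\[
\gap\ge\frac34\big(f(m)-f(m/2)\big)\ge\frac m4=\frac1{16\,T^{1/4}}.
\]
The exponent $1/4$ in Proposition~\ref{prop:dep} is therefore sharp under its assumptions.

\section{Conclusion}
Once the noise level is included, the $\mathcal O(1/\sqrt T)$ theorem for \pasto\ follows from the exponential weights bound, three tangent inequalities and one cancellation. Neither the noise condition nor the independence hypothesis can simply be removed. Example~2 uses observations whose variance grows with time. We have not settled whether Assumption~\ref{ass:main} gives the rate $1/\sqrt T$ for bounded observations with fixed laws when the $\hat U_t$ are dependent.

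\appendix
\section{Two Lemmas}
Both lemmas are pathwise. We use them to prove Theorem~\ref{thm:regret}, from which Theorem~\ref{thm:conv} follows. Fix $p\in\bar S$ and write $\Delta_t=\hat V_t-V_t$.

\begin{lemma}\label{lem:weights}
$\sum_{t=1}^T\langle g_t,p-p_t\rangle\le\big(\ln K+\frac52G^2\big)\sqrt T$.
\end{lemma}
\begin{proof}
Hoeffding's lemma \cite{cbl} states that $\ln\E e^{\gamma X}\le\gamma\E X+\gamma^2G^2/2$ if $|X|\le G$. Apply it to each ratio $\|w_t\|_1/\|w_{t-1}\|_1=\sum_kq_{t,k}e^{\gamma g_{t,k}}$ to get
\[
\gamma\sum_t\langle g_t,p\rangle\le\max_k\ln w_{T,k}\le\ln\|w_T\|_1
\le\ln K+\gamma\sum_t\langle g_t,q_t\rangle+\frac{G^2}{2}.
\]
Divide by $\gamma$. Since $\|q_t-p_t\|=\epsilon_t\|q_t-\mathbf 1/K\|\le G/\sqrt t$, replacing $q_t$ by $p_t$ costs at most $\sum_tG^2/\sqrt t\le2G^2\sqrt T$.
\end{proof}

\begin{lemma}\label{lem:step}
For every $t$,
\[
f(V_tp)-f(V_tp_t)\le\langle g_t,p-p_t\rangle-\langle\nabla f(V_tp),\Delta_t(p-p_t)\rangle+\tfrac32L_f\|\Delta_t\|^2 .
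\]
\end{lemma}
\begin{proof}
Put $x=V_tp$, $y=V_tp_t$, $\hat y=\hat V_tp_t$ and $z=\Delta_t(p-p_t)$. Concavity gives the first line below, and smoothness gives the other two:
\begin{align*}
f(x+z)-f(\hat y)&\le\langle\nabla f(\hat y),x+z-\hat y\rangle,\\
f(\hat y)-f(y)&\le\langle\nabla f(\hat y),\hat y-y\rangle+\tfrac12L_f\|\Delta_tp_t\|^2,\\
f(x)-f(x+z)&\le-\langle\nabla f(x),z\rangle+\tfrac12L_f\|z\|^2.
\end{align*}
Add them, and use $x+z-y=\hat V_t(p-p_t)$, $\|p_t\|^2\le1$ and $\|p-p_t\|^2\le2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}
\begin{proof}
We take expectations of the last two terms in Lemma~\ref{lem:step}. Put $\xi_s=\hat U_s-\mu_s$, so that $\Delta_t=\frac1t\sum_{s\le t}\xi_s$. Since $\E[\xi_s\mid\F_{s-1}]=0$, the $\xi_s$ are centered and orthogonal. Thus
\begin{equation}\label{eq:variance}
\E\Delta_t=0,\qquad
\E\|\Delta_t\|^2=\frac1{t^2}\sum_{s\le t}\E\|\xi_s\|^2\le\frac{\sigma^2}{G\sqrt t}.
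\end{equation}

Next we show that pairwise independence gives $\E[\Delta_tp_t]=0$. It suffices to check $\E[p_{t,k}\xi_{s,k}]=0$ for each column $k$ and each $s\le t$. For $s=t$ this holds because $p_t$ is $\F_{t-1}$-measurable. For $s<t$, let $a=\Prob(u_{t,k}\ne0)$. If $a=0$, the candidate is identically zero and $\xi_{s,k}=0$. Otherwise we use
\begin{equation}\label{eq:nonzero}
\Prob(\hat U_{t,k}\ne0\mid\F_{t-1})=a\,p_{t,k}.
\end{equation}
Together with the independence of $\hat U_t$ and $\hat U_s$, this yields
\[
a\,\E[p_{t,k}\xi_{s,k}]=\E\big[\mathbb I\{\hat U_{t,k}\ne0\}\,\xi_{s,k}\big]=\Prob(\hat U_{t,k}\ne0)\,\E\xi_{s,k}=0 .
\]

Since $\nabla f(V_tp)$ is deterministic, the middle term in Lemma~\ref{lem:step} has mean zero. Summing over $t$ and using Lemma~\ref{lem:weights} and \eqref{eq:variance}, we obtain
\[
\sum_t\E\big[f(V_tp)-f(V_tp_t)\big]\le\Big(\ln K+\frac52G^2\Big)\sqrt T+\frac{3L_f\sigma^2}{2G}\sum_t\frac1{\sqrt t}\le C\sqrt T,
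\]
which is \eqref{eq:regret}.

For \eqref{eq:empirical}, concavity gives $f(\hat V_tp)-f(\hat V_tp_t)\le\langle g_t,p-p_t\rangle$. Smoothness and $\E\Delta_t=0$ give $f(V_tp)-\E f(\hat V_tp)\le\frac12L_f\E\|\Delta_t\|^2$. Add these in expectation and sum over $t$ as before.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\begin{proof}
Apply \eqref{eq:regret} with $V_t=\mu$ and $p$ optimal. By concavity $f(\mu\bar p_T)\ge\frac1T\sum_tf(\mu p_t)$, so $\gap\le C/\sqrt T$.

It remains to check that $C\le C_0$ in the two stated cases. If $\sigma^2\le20G_fG_U^3$, then
\[
3L_f\sigma^2\le60\,G_f(G_UL_f)\,G_U^2\le30\,(G_f^2+G_U^2L_f^2)\,G_U^2 .
\]
If $\sigma\le G_U$ and $G\ge\frac14$, put $A=L_fG_U^2$. Then $3L_f\sigma^2\le3A\le32A^2+\frac9{128}\le32A^2+8G^3$, and $\frac52+8<4e$.
\end{proof}

\paragraph{An initial guess.}
Suppose instead that $\hat V_t=\frac1{t+1}\sum_{s=0}^t\hat U_s$ with $\hat U_0$ deterministic, and put $D=\|\hat U_0-\mu\|$. Both lemmas are unchanged. The same computations give
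\[
\|\E[\Delta_t(p-p_t)]\|\le\frac{\sqrt2D}{t+1},\qquad
\E\|\Delta_t\|^2\le\frac{\sigma^2}{G\sqrt t}+\frac{D^2}{(t+1)^2}.
\]
So the bound on $\gap$ increases by at most $\big(\sqrt2\,G_fD\ln(T+1)+L_fD^2\big)/T$.

\section{Proof of Proposition~\ref{prop:dep}}
\begin{proof}
Let $p^*$ be optimal, and put $r_t=f(\mu p^*)-f(\mu p_t)$ and $\ell_t=\langle\nabla f(\mu p^*),\Delta_t(p_t-p^*)\rangle$. The two lemmas and \eqref{eq:variance} do not use independence, so
\[
T\cdot\gap\le\sum_t\E r_t\le C\sqrt T+\sum_t\E\ell_t .
\]
By \eqref{eq:variance}, $\E\ell_t\le G_f\,\E\|\Delta_tp_t\|\le G_f\sigma G^{-1/2}t^{-1/4}$. Since $\sum_tt^{-1/4}\le\frac43T^{3/4}$, the first bound follows. Under the growth condition,
\[
\ell_t\le G_f\|\Delta_t\|\,\|p_t-p^*\|\le\frac{G_f^2}{2\kappa}\|\Delta_t\|^2+\frac{r_t}2 .
\]
Move $\frac12\sum_t\E r_t$ to the left and apply \eqref{eq:variance} to get the second bound.
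\end{proof}

\end{document}
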